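\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Bargaining in large majority games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Legislators who divide a surplus by weighted majority draw power from their votes, their chances to propose, and their patience. We give an explicit approximation of the stationary equilibrium payoffs of Baron--Ferejohn bargaining in terms of all three, with an error bound that is optimal up to a constant factor. No replication is needed. The error vanishes with the largest relative weight if the quota stays away from unanimity and either the discount factors stay away from one or the ratios of recognition probability to weight stay away from zero. Under these conditions, and with a common discount factor, payoffs approach the weights if and only if recognition probabilities approach an explicit band around the weights. A second bound covers games with large players next to many small ones.
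\end{abstract}

\maketitle

\section{Introduction}

\noindent In the bargaining model of Baron and Ferejohn \cite{BF}, a randomly recognized member of a legislature proposes how to divide a surplus. The proposal is implemented if a winning coalition supports it; otherwise a new proposer is drawn. With discounting, expected payoffs in stationary equilibrium are unique \cite{Eraslan,EM}, which makes them a natural measure of power. In a \emph{weighted majority game (WMG)}, however, they are given only implicitly, by a fixed point problem in which every proposer solves a knapsack problem.

Snyder, Ting and Ansolabehere \cite{STA} solved this problem for sufficiently large \emph{replicas} of a fixed WMG with perfectly patient players. Votes then trade at a common price. Payoffs are proportional to weights if recognition probabilities are. The same holds for equal recognition probabilities, except in a corner case which favors the smallest voters. Montero \cite{Montero06} showed that the nucleolus is an equilibrium payoff vector when it also serves as the vector of recognition probabilities. She later characterized exact proportionality by a condition on the supply of and demand for coalition partners, and found that it often fails in games which are not replicas \cite{Montero17}. Kalandrakis \cite{Kalandrakis} proved that, with discounting, \emph{every} distribution of power can be produced by suitable recognition probabilities.

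So it matters which departures from proportional recognition are harmless, and whether replication is essential. Shareholder meetings and councils of states are rarely replicas of anything, and their agendas are rarely controlled in proportion to votes. For cooperative solutions replication is known to be dispensable. If the quota stays away from 0 and 1 and all relative weights become small, then both the Shapley value (Neyman \cite{Neyman}) and the nucleolus (Kurz, Napel and Nohn \cite{KNN}) approach the weights.\footnote{See \cite{KurzApprox,KurzDiam} for related bounds and \cite{LM} for limits of power ratios. The Shapley value of games with a few large and many small voters is treated in \cite{MS,SS}.} We are not aware of a comparable theorem for bargaining.

This paper provides one, for heterogeneous recognition probabilities and discount factors. Equilibrium payoffs are approximated by a formula which requires solving one monotone equation in one unknown (Prop.~\ref{prop:formula}). The error is at most of the order of the square root of the largest weight, provided that the quota stays away from 1 and no player is both extremely patient and extremely unlikely, relative to his weight, to propose. Under these provisos, with relative quota $q$ and a common discount factor $\delta$, weight and power asymptotically agree exactly when the ratios of recognition probability to weight lie between $(1-\delta)/(1-\delta q)$ and $1/(1-\delta q)$, up to a vanishing total deviation (Prop.~\ref{prop:band}). The square root cannot be improved, and the proviso on patience cannot be dropped (Prop.~\ref{prop:sharp}). Finally we admit large players. Their payoffs converge when the remaining votes and proposal rights are split ever more finely in fixed proportions, with finitely many quotas excepted if some small players do not discount (Prop.~\ref{prop:ocean}). Non-stationary equilibria are not considered.

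\section{Bargaining equilibrium}

\noindent Consider a WMG $[q;w]$ with player set $N=\{1,\dots,n\}$, $n\ge2$, weights $w_1\ge\dots\ge w_n>0$ that sum to 1, and quota $0<q<1$. We write $y(S)=\sum_{j\in S}y_j$ for any vector $y$. Coalition $S$ is winning iff $w(S)\ge q$. In each round player $j$ is recognized with probability $p_j>0$, where $p(N)=1$, and proposes a division of one unit. Players are risk neutral and have discount factors $0<\delta_j\le1$. We require $\delta_j<1$ for veto players, i.e., if $w_j>1-q$.

If $v$ is the vector of expected payoffs, then the support of player $j$ has the \emph{price} $x_j=\delta_jv_j$. A proposer chooses a lottery over the cheapest winning coalitions that contain him, pays every member's price (his own included), and keeps the rest. Let $K_i\subseteq\{0,1\}^N$ be the set of indicator vectors of winning coalitions that contain $i$. A vector $v\ge0$ with $v(N)=1$ is an \emph{equilibrium payoff vector} if there are $z^1,\dots,z^n$ such that
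\begin{align}
&z^i\text{ minimizes }x\cdot z\text{ over }z\in\conv K_i &&\text{for all }i\in N,\label{eq:opt}\\
&v_j=p_j\,(1-x\cdot z^j)+x_j\sum_{i\in N}p_iz^i_j &&\text{for all }j\in N.\label{eq:pay}
\end{align}
If all $\delta_j<1$, these are the standard conditions for the payoffs of a stationary subgame perfect equilibrium, see \cite{EM}. If some $\delta_j=1$, they describe the stationary equilibria without delay, to which we restrict attention. Our results hold for every solution $v$ of \eqref{eq:opt}--\eqref{eq:pay} and do not rely on uniqueness.

\section{Results}

\noindent Let $\med$ denote the median of three numbers, and read a positive number divided by zero as $\infty$. For $t>0$ put
\[
\mu_j(t)=\med\Big\{0,\ \frac1{\delta_j}-\frac{p_j}{tw_j},\ 1\Big\}.
\]
Each $\mu_j$ is continuous and non-decreasing, with limits 0 and 1. So we can choose $t$ with
\begin{equation}\label{eq:clear}
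\sum_{j\in N}w_j\,\mu_j(t)=q,
\end{equation}
and all such $t$ give the same values $\mu_j=\mu_j(t)$. Define
\begin{equation}\label{eq:formula}
v^*_j=\frac{\rho^*p_j}{1-\delta_j\mu_j}
=\rho^*\cdot\med\Big\{p_j,\ \frac{tw_j}{\delta_j},\ \frac{p_j}{1-\delta_j}\Big\},
\end{equation}
where $\rho^*>0$ is chosen such that $v^*(N)=1$.

This describes a market in which votes are divisible. A unit of weight costs $t\rho^*$, player $j$ is bought with probability $\mu_j$, equation~\eqref{eq:clear} clears the market, and the proposer keeps $\rho^*$. The three terms of the median belong to players who are too expensive to be bought, who sell at the market price, and who are so cheap that they are always bought.\footnote{The same three classes appear in Eraslan's \cite{Eraslan} analysis of games with equal weights. The idea of a price per unit of weight is from \cite{STA}.} The quality of the approximation depends on the two numbers
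\[
\eps=\max_{j\in N}\ \min\Big\{\frac{w_j}{1-q},\ \frac{p_j}{1-\delta_j}\Big\}
\qquad\text{and}\qquad
\Lambda=\max_{j\in N}\frac{v^*_j}{p_j}.
\]
Both can be computed without knowing the equilibrium.\footnote{Proofs are collected in the Mathematical Appendix.}

\begin{proposition}\label{prop:formula}
Every equilibrium payoff vector $v$ satisfies
\begin{equation}\label{eq:main}
\Vert v-v^*\Vert_1\le4\sqrt{\eps\Lambda},
\end{equation}
where
\begin{equation}\label{eq:Lambda}
1\le\Lambda\le\max_{j\in N}\ \min\Big\{\frac1{1-\delta_j},\ 1+\frac{w_j}{(1-q)p_j}\Big\}.
\end{equation}
If $\eps<1$, then moreover
\begin{equation}\label{eq:ratio}
\sum_{i,j\in N}p_ip_j\,\frac{v_i/v_j}{v^*_i/v^*_j}\le\frac{1+\eps}{1-\eps}.
\end{equation}
\end{proposition}

In particular, $\Vert v-v^*\Vert_1\to0$ along every sequence of games such that
\begin{equation}\label{eq:large}
w_1\to0,\quad\text{while $1-q$ and }\min_{j\in N}\max\{1-\delta_j,\ p_j/w_j\}\text{ are bounded away from }0.
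\end{equation}
All weights may be distinct, and single players may have large recognition probabilities. Small weights can also be traded for small recognition probabilities: if $p_j=1/n$ and $\delta_j\le\bar\delta<1$ for all $j$, then the error is at most $4/\big((1-\bar\delta)\sqrt n\big)$ in \emph{every} $n$-player WMG.

Inequality~\eqref{eq:ratio} does not involve $\Lambda$. Each quotient in it appears together with its reciprocal. So if $\eps\to0$ and two players are drawn independently according to $p$, their quotient converges to 1 in probability.

As an example, take weights proportional to $n,n-1,\dots,1$, quota $q=1/2$, equal recognition probabilities, and $\delta_j=1$ for all $j$. Then $v^*_j$ is proportional to $\max\{w_j,c/n\}$, where $\sum_j\min\{w_j,c/n\}=1/2$. In the limit $c-c^2/4=1/2$, i.e., $c=2-\sqrt2$. The smallest 29.3\% of the players hold 8.6\% of the votes and share 15.8\% of the surplus equally. The others divide the rest in proportion to their weights.

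We now ask when weight and power agree. Suppose that there is a common discount factor $\delta$. Define the \emph{band} of player $j$ and the total deviation from the bands by
\[
B_j=\Big[\frac{(1-\delta)\,w_j}{1-\delta q},\ \frac{w_j}{1-\delta q}\Big]
\qquad\text{and}\qquad
D=\sum_{j\in N}\dist(p_j,B_j).
\]
The position of $p_j$ relative to its band is measured by $\mu^\circ_j=\big(1-(1-\delta q)p_j/w_j\big)/\delta$, which lies in $[0,1]$ iff $p_j\in B_j$.

\begin{proposition}\label{prop:band}
Let $\delta_j=\delta$ for all $j$, and let $v$ be an equilibrium payoff vector.
\begin{enumerate}
\item[(i)] We have $\frac12(1-\delta q)D\le\Vert v^*-w\Vert_1\le4\Lambda D$. Along any sequence of games that satisfies \eqref{eq:large},
\[
\Vert v-w\Vert_1\to0\quad\text{if and only if}\quad D\to0.
\]
\item[(ii)] If $\beta\le\mu^\circ_j\le1-\beta$ for some $\beta>0$ and all $j$, then $\Vert v-w\Vert_1\le\dfrac{4w_1}{\beta(1-q)}$.
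\item[(iii)] If $p=w$, then $\Vert v-w\Vert_1\le\dfrac{6w_1}{\min\{q,1-q\}}$.
\end{enumerate}
\end{proposition}

So in large games that satisfy \eqref{eq:large}, proposal rights are neutral within a wide range. A player who proposes more often is invited less often by the others, and the two effects cancel until he is never invited. For $q=1/2$ and $\delta=0.9$, the ratios $p_j/w_j$ may vary between $2/11$ and $20/11$. Without discounting, the only restriction from the band is $p_j\le w_j/(1-q)$. For equal recognition this says that the smallest weight is at least $1-q$ times the average weight; its violation corresponds to the corner case of \cite{STA}.

Part~(iii) extends the proportionality result of \cite{STA}, in approximate form, from replicas to all WMGs. It parallels Lemma~1 of \cite{KNN}, by which the nucleolus $\nu$ satisfies $\Vert\nu-w\Vert_1\le2w_1/\min\{q,1-q\}$. That lemma and part~(i) also determine the reach of Montero's foundation of the nucleolus. With a common discount factor, under \eqref{eq:large} and with $q$ bounded away from 0, we have $\Vert v-\nu\Vert_1\to0$ if and only if $D\to0$.

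The linear rates in (ii) and (iii) might suggest that the square root in \eqref{eq:main}, or the factor $\Lambda$, is an artifact of the proof. Neither is.

\begin{proposition}\label{prop:sharp}
For all integers $L\ge2$ and $h\ge1$ there is a game with $6Lh^2$ players, two distinct weights in the ratio $2h:(2h+1)$, quota $1/2<q\le2/3$ and common discount factor $1-1/L$ such that $v^*=w$, $L/3\le\Lambda\le L$, and an equilibrium payoff vector $v$ satisfies
\[
\Vert v-v^*\Vert_1\ge\frac3{40h}\ge\frac1{10}\sqrt{\eps\Lambda}.
\]
\end{proposition}

For $L=2$ and $h\to\infty$, condition~\eqref{eq:large} holds and the error is of exact order $\sqrt{w_1}$. For $h=1$ and $L\to\infty$, there are only the integer weights 2 and 3, both become arbitrarily frequent, and yet the error does not vanish.

It remains to treat large players, whose votes cannot be regarded as divisible. Split $N$ into an arbitrary set $M$ of \emph{major players} and a non-empty \emph{ocean} $O$, and make only the votes in $O$ divisible:
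\[
K^O=\big\{z\in\{0,1\}^M\times[0,1]^O: w\cdot z\ge q\big\},\qquad
K^O_i=\begin{cases}\{z\in K^O:z_i=1\}&\text{if }i\in M,\\ K^O&\text{if }i\in O.\end{cases}
\]
A vector $v^O\ge0$ with $v^O(N)=1$ is an \emph{oceanic payoff vector} if it solves \eqref{eq:opt}--\eqref{eq:pay} with $K_i^O$ in place of $K_i$. Let $\eta\ge0$ be the minimum of $w(S)-q$ over all winning coalitions $S\supseteq O$, and put
\[
\eps_O=\max_{j\in O}\ \min\Big\{\frac{w_j}{\eta},\ \frac{p_j}{1-\delta_j}\Big\}
\qquad\text{and}\qquad
\Lambda_O=\max_{j\in N}\frac{v^O_j}{p_j}.
\]

\begin{proposition}\label{prop:ocean}
There is exactly one oceanic payoff vector $v^O$, and the following holds.
\begin{enumerate}
\item[(i)] Every equilibrium payoff vector $v$ satisfies
\[
\Vert v-v^O\Vert_1\le30\sqrt{\eps_O\Lambda_O/p(O)}.
\]
\item[(ii)] Fix $q$, the major players, and finitely many groups that make up $O$, each with a given total weight, total recognition probability and discount factor. Divide each group in any way into players whose recognition probabilities are proportional to their weights, and let $\Delta=\max_{j\in O}w_j$. Suppose that $\eta>0$ or that all groups have discount factors below 1. Then the equilibrium payoffs of the major players and of the groups converge as $\Delta\to0$. The limit does not depend on the division, and the error is at most a constant times $\sqrt\Delta$.
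\item[(iii)] If $p=w$, the discount factor is common, and $w_i\le\min\{q,1-q\}\,w(O)$ for all $i\in M$, then $v^O=w$.
\end{enumerate}
\end{proposition}

Part~(ii) is the bargaining counterpart of the limit theorem of Shapiro and Shapley \cite{SS}. The condition $\eta>0$ excludes at most $2^{|M|}$ quotas. The limit is found by treating each group as one divisible player. For instance, let $M=\{1\}$ with $w_1<\min\{q,1-q\}$, let the ocean be a single group, and let nobody discount. Then the major player's payoff tends to
\begin{equation}\label{eq:one}
\max\Big\{w_1,\ \frac{p_1(1-q)}{1-w_1-p_1(q-w_1)}\Big\}.
\end{equation}
He earns a premium only if $p_1>w_1/(1-q+w_1)$. Size alone, which raises his Shapley value under simple majority to $w_1/(1-w_1)$ \cite{MS}, earns him none.

\section*{Mathematical Appendix}

\noindent\textbf{Preliminaries.}
Fix a non-empty $O\subseteq N$. In these preliminaries we write $\eps$ for $\eps_O$ and assume that it is finite, since the bounds involving it are void otherwise. For $O=N$ we have $\eta=1-q$, so the two meanings of $\eps$ agree. A \emph{solution} is an equilibrium payoff vector or an oceanic payoff vector. Note that $K_i\subseteq K_i^O\subseteq K^O$.

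Solutions of both kinds exist. The right-hand sides of \eqref{eq:pay} are non-negative and sum to 1. Letting the $z^i$ range over the minimizers in \eqref{eq:opt} therefore defines a correspondence from the unit simplex to itself with non-empty convex values and closed graph, and Kakutani's theorem applies.

For a solution $v$ put
\[
A_{ij}=1-\delta_jz^i_j\in[0,1],\qquad a_j=\sum_ip_iA_{ij},\qquad \rho_i=1-x\cdot z^i.
\]
Then $v(N)=1$ and \eqref{eq:pay} give
\begin{equation}\label{eq:balance}
(Av)_i=\rho_i\qquad\text{and}\qquad a_jv_j=p_j\rho_j.
\end{equation}
If $v_j>0$, then $\rho_i>0$ for all $i\ne j$, because $\delta_j<1$ or $N\setminus\{j\}$ is winning. Since $v_i\ge p_i\rho_i$ and $n\ge2$, all $v_i$, $\rho_i$ and $a_i$ are positive. Let $R=R(v)=\max_{z\in K^O}(1-x\cdot z)$. From $a_j\ge1-\delta_j$ and $\rho_j\le R$ we obtain
\begin{equation}\label{eq:pricebound}
x_j\le v_j\le\frac{p_j}{1-\delta_j}\,R.
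\end{equation}
We will also use that non-zero vectors $y,y'\ge0$ satisfy, by the triangle inequality,
\begin{equation}\label{eq:normalize}
\Big\Vert\frac y{y(N)}-\frac{y'}{y'(N)}\Big\Vert_1\le\frac{2\Vert y-y'\Vert_1}{\max\{y(N),y'(N)\}}.
\end{equation}

The first lemma rests on the greedy construction that is used for the nucleolus in \cite{KNN}.

\begin{lemma}\label{lem:round}
Let $v$ be a solution with prices $x$.
\begin{enumerate}
\item[(a)] For every $z\in K^O$ there is a winning coalition $S$ with the same major players as $z$ and $x(S)\le x\cdot z+\eps R$.
\item[(b)] For every winning $S$ and $i\in S\cap O$ there is $z\in K^O$ with the same major players as $S$ and $x\cdot z\le x(S\setminus\{i\})+\eps R$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Let $T\subseteq M$ be the set of major players in question. If $w(T)\ge q$, take $T$ itself. Otherwise start from $T$ and buy the votes in $O$ in increasing order of $x_j/w_j$ until the weight is exactly $q$. Call the result $\hat z$, let $k$ be the last player who is bought at least in part, and put $\lambda=x_k/w_k$. For $j\in O$ we have $\hat z_j=1$ if $x_j<\lambda w_j$, and $\hat z_j=0$ if $x_j>\lambda w_j$. Hence every $z\in[0,1]^N$ that agrees with $\hat z$ on $M$ satisfies
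\begin{equation}\label{eq:dual}
x\cdot z\ge x\cdot\hat z+\lambda(w\cdot z-q).
\end{equation}
Moreover,
\[
R\ge1-x\cdot\hat z\ge\sum_{j\in O}x_j(1-\hat z_j)\ge\lambda\big(w(T\cup O)-q\big)\ge\lambda\eta.
\]
Together with \eqref{eq:pricebound} this shows $\min\{x_j,\lambda w_j\}\le\eps R$ for all $j\in O$.

For (a), round $\hat z_k$ up to 1. This costs at most $x_k=\lambda w_k\le\eps R$, and $x\cdot\hat z\le x\cdot z$ by \eqref{eq:dual}. For (b), apply \eqref{eq:dual} to the indicator vectors of $S$ and $S\setminus\{i\}$. This yields $x(S\setminus\{i\})\ge x\cdot\hat z-\min\{x_i,\lambda w_i\}$, so $\hat z$ is as required.\hfill$\square$

\medskip

We now compare an equilibrium payoff vector $v$ with an oceanic payoff vector, whose associated quantities carry a star. The entry $z^j_j$ cancels in \eqref{eq:pay}. So \emph{in the equilibrium we reset $z^i_i$ to $0$ for every $i\in O$}, and define $A$, $a$ and $\rho$ from the new vectors. Then \eqref{eq:balance} and positivity persist, and for $i\in O$ the number $\rho_i$ is the maximum of $1-x(S\setminus\{i\})$ over all winning $S\ni i$. In particular,
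\begin{equation}\label{eq:anyS}
\rho_i\ge1-x(S)\quad\text{for all $i\in O$ and all winning $S$.}
\end{equation}
Rescale by putting $u=v/R$ and $s=\rho/R$, and likewise $u^*=v^O/R^*$ and $s^*=\rho^*/R^*$, where $R^*=R(v^O)$. Then
\begin{equation}\label{eq:scaled}
Au=s,\qquad a_ju_j=p_js_j,\qquad A^*u^*=s^*,\qquad a_j^*u_j^*=p_js_j^*.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $E=\{j:s_j<1-3\eps\}$ and $E^*=\{j:s^*_j<1\}$. Then
\begin{enumerate}
\item[(I)] $(A^*u)_i\le\min\{1,s_i+\eps\}$ and $(Au^*)_i\le(1+\eps)s^*_i$ for all $i\in N$;
\item[(II)] $s_i\le1+\eps$ and $s^*_i\le1$ for all $i\in N$, while $s_i\ge1-\eps$ and $s^*_i=1$ for $i\in O$;
\item[(III)] if $i\in O$, then $A_{ij}=1$ for all $j\in E$ and $A^*_{ij}=1$ for all $j\in E^*$.
\end{enumerate}
If $v$ is instead a second oceanic payoff vector, with no entries reset, the same statements hold with $0$ in place of $\eps$.
\end{lemma}

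\noindent\textbf{Proof.}
By Lemma~\ref{lem:round}(a) and \eqref{eq:anyS},
\begin{equation}\label{eq:nearopt}
1-x\cdot z\le\rho_i+\eps R\quad\text{for all $i\in N$ and $z\in\conv K^O_i$.}
\end{equation}
As $(A^*u)_i=(1-x\cdot z^{*i})/R\le1$, this gives the first half of (I). It also gives $s_i\ge1-\eps$ for $i\in O$. The second half of (I) follows from $K_i\subseteq K_i^O$ if $i\in M$, and from Lemma~\ref{lem:round}(b) for $v^O$ if $i\in O$. In the same way, $s_i\le1$ for $i\in M$, and Lemma~\ref{lem:round}(b) for $v$ gives $s_i\le1+\eps$ for $i\in O$. The statements on $s^*$ hold by definition.

By (II), $E$ and $E^*$ consist of major players. Let $i\in O$ and $j\in M$. If $z^{*i}_j>0$, then some cheapest element of $K^O$ at prices $x^*$ contains $j$, so $s_j^*=1$. If $z^i_j>0$, then $j$ belongs to a winning $S\ni i$ with $1-x(S\setminus\{i\})=\rho_i\ge(1-\eps)R$. Lemma~\ref{lem:round}(b) yields $z\in K^O_j$ with $1-x\cdot z\ge(1-2\eps)R$, and \eqref{eq:nearopt} gives $s_j\ge1-3\eps$. This proves (III). Two oceanic payoff vectors optimize over the same sets, so the same arguments apply to them without any rounding.\hfill$\square$

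\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:formula}.}
Take $O=N$. We first check that $v^*$ from \eqref{eq:formula} is an oceanic payoff vector. Put $x^*_j=\delta_jv^*_j$ and $\lambda^*=t\rho^*$. By \eqref{eq:formula}, $x^*_j<\lambda^*w_j$ implies $\mu_j=1$, and $x^*_j>\lambda^*w_j$ implies $\mu_j=0$. With \eqref{eq:clear} it follows that $\mu$ minimizes $x^*\cdot z$ over $K^N$. Also $1-x^*\cdot\mu=\sum_jv^*_j(1-\delta_j\mu_j)=\rho^*$. So \eqref{eq:opt}--\eqref{eq:pay} hold with $z^{*i}=\mu$ for all $i$, and every proposer has the surplus $\rho^*\le1$.

Clearly $\Lambda\ge1$ and $v^*_j\le p_j/(1-\delta_j)$. Further, $v_j^*=p_j\rho^*+\mu_jx_j^*\le p_j+\lambda^*w_j$ and $\lambda^*(1-q)\le\sum_jx^*_j(1-\mu_j)\le1$. This proves \eqref{eq:Lambda}.

Let $\eps<1$. We evaluate each solution's purchases at the other's prices.\footnote{This step resembles the uniqueness argument of Eisenberg and Gale \cite{EG} for pari-mutuel odds.} By \eqref{eq:scaled}, (I) and (II),
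\begin{align*}
\sum_jp_j\frac{u_j}{u^*_j}&=\sum_ja^*_ju_j=\sum_ip_i(A^*u)_i\le1,\\
(1-\eps)\sum_jp_j\frac{u^*_j}{u_j}&\le\sum_ja_ju^*_j=\sum_ip_i(Au^*)_i\le1+\eps.
\end{align*}
Multiplying these inequalities gives \eqref{eq:ratio}. For \eqref{eq:main} we may assume $\eps\le1/2$, since $\Vert v-v^*\Vert_1\le2$. Then
\[
\sum_jp_j\frac{(u_j-u_j^*)^2}{u_ju_j^*}=\sum_jp_j\Big(\frac{u_j}{u_j^*}+\frac{u_j^*}{u_j}-2\Big)\le\frac{2\eps}{1-\eps}\le4\eps,
\]
and the Cauchy--Schwarz inequality yields
\[
\Vert u-u^*\Vert_1^2\le4\eps\sum_j\frac{u_ju_j^*}{p_j}\le4\eps\Lambda\,u(N)\,u^*(N).
\]
Now apply \eqref{eq:normalize}.\hfill$\square$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:band}.}
Keep $O=N$ and write $\rho^\circ=1-\delta q$. Since $(q,\dots,q)\in K^N$, we have $\rho^*\ge\rho^\circ$.

(i) Consider
\[
a_j^*=1-\delta\mu_j=\med\Big\{1-\delta,\ \frac\delta t\cdot\frac{p_j}{w_j},\ 1\Big\}
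\qquad\text{and}\qquad
a_j^\circ=\med\Big\{1-\delta,\ \rho^\circ\frac{p_j}{w_j},\ 1\Big\}.
\]
By definition $\sum_j|\rho^\circ p_j-a^\circ_jw_j|=\rho^\circ D$, and \eqref{eq:clear} says $\sum_ja_j^*w_j=\rho^\circ$. The differences $a_j^*-a_j^\circ$ are all non-negative or all non-positive. Hence
\[
\sum_jw_j|a_j^*-a_j^\circ|=\Big|\sum_j(\rho^\circ p_j-a_j^\circ w_j)\Big|\le\rho^\circ D.
\]
Since $a_j^*w_j/\rho^\circ\in B_j$, the sum $Z=\sum_j|\rho^\circ p_j-a_j^*w_j|$ satisfies $\rho^\circ D\le Z\le2\rho^\circ D$.

From $a_j^*v_j^*=\rho^*p_j$ we get $|\rho^\circ-\rho^*|=|\sum_ja_j^*(w_j-v_j^*)|\le\Vert v^*-w\Vert_1$. Thus
\[
\rho^\circ D\le Z\le|\rho^\circ-\rho^*|+\sum_ja_j^*|v_j^*-w_j|\le2\Vert v^*-w\Vert_1.
\]
Conversely, $1/a_j^*\le\Lambda/\rho^*\le\Lambda/\rho^\circ$. So $\Vert(\rho^\circ/\rho^*)v^*-w\Vert_1\le\Lambda Z/\rho^\circ\le2\Lambda D$, and \eqref{eq:normalize} gives $\Vert v^*-w\Vert_1\le4\Lambda D$. Under \eqref{eq:large} we have $\eps\to0$, while $\Lambda$ and $1/\rho^\circ$ are bounded. The equivalence therefore follows from Prop.~\ref{prop:formula}.

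(ii) Let $c$ be the minimum of $v(S)$ over all winning $S$, and let $Y=\sum_jp_jv_j/w_j$. Then $\rho^\circ Y=1-\delta\,\mu^\circ\cdot v$ and $w\cdot\mu^\circ=q$. The reset vectors satisfy $w\cdot z^i\ge q-w_1$. By Cauchy--Schwarz, \eqref{eq:anyS} and \eqref{eq:balance},
\[
\frac{1-\delta c}{Y}\le(1-\delta c)\sum_jp_j\frac{w_j}{v_j}\le\sum_ja_jw_j\le\rho^\circ+\delta w_1.
\]
Multiplying by $Y$ and rearranging gives $\mu^\circ\cdot v-c\le w_1Y$.

Take $\hat z$ and $\lambda$ from the proof of Lemma~\ref{lem:round} and put $\ell=\lambda/\delta$. Rounding up shows $c\le\hat z\cdot v+\ell w_1$. Hence
\begin{equation}\label{eq:linear}
\beta\Vert v-\ell w\Vert_1\le\sum_j(v_j-\ell w_j)(\mu^\circ_j-\hat z_j)=\mu^\circ\cdot v-\hat z\cdot v\le w_1(Y+\ell).
\end{equation}
Here $Y\le1/\rho^\circ\le1/(1-q)$ and $\ell(1-q)\le\sum_jv_j(1-\hat z_j)\le1$. The claim follows because $\Vert v-w\Vert_1\le2\Vert v-\ell w\Vert_1$ by \eqref{eq:normalize}.

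(iii) Now $Y=1$ and $\mu^\circ_j=q$, so \eqref{eq:linear} holds with $\beta=\min\{q,1-q\}$. We may assume $w_1\le\beta/3$, as the bound exceeds 2 otherwise. Inserting $\ell\le1+\Vert v-\ell w\Vert_1$ gives $\Vert v-\ell w\Vert_1\le2w_1/(\beta-w_1)\le3w_1/\beta$. Apply \eqref{eq:normalize} again.\hfill$\square$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:sharp}.}
Put $k=2h$, $m=2Lh^2$ and $\delta=1-1/L$. Take $m$ light players with $k$ votes each and $2m$ heavy players with $k+1$ votes each, marked by the subscripts $-$ and $+$. A coalition needs $Q=(2k+1)m+h$ of the $(3k+2)m$ votes. As $3h\le m$, the relative quota satisfies $1/2<q\le2/3$. Let
\[
\mu^\circ_-=1,\qquad\mu^\circ_+=\frac{m+h/(k+1)}{2m},\qquad p_j=w_j\,\frac{1-\delta\mu_j^\circ}{1-\delta q}.
\]
Then $w\cdot\mu^\circ=q$, so $p(N)=1$. Since $D=0$, Prop.~\ref{prop:band}(i) gives $v^*=w$. Hence $\Lambda=(1-\delta q)L\in[L/3,L]$. Moreover $\eps\le3w_1\le9/(8m)$, so that $\sqrt{\eps\Lambda}\le3/(4h)$.

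Call a coalition \emph{standard} if it has $m-h$ light and $m+h$ heavy members. It has exactly $Q$ votes. Let each proposer choose uniformly among the standard coalitions that contain him. By symmetry, the overall inclusion probabilities are $\sigma_-=1-h/m$ and $\sigma_+=(m+h)/(2m)$. Define $v_j=\rho p_j/(1-\delta\sigma_j)$, with $\rho$ such that $v(N)=1$. Every standard coalition costs $x\cdot\sigma=1-\rho$, so \eqref{eq:pay} holds.

To verify \eqref{eq:opt}, consider
\[
\gamma=\frac{v_-/w_-}{v_+/w_+}=\frac1{1+(L-1)h/m}\cdot\frac{1-\delta\sigma_+}{1-\delta\mu_+^\circ}.
\]
Since $1/2\le\mu^\circ_+\le\sigma_+$, the second factor is at most 1 and at least $(1-\sigma_+)/(1-\mu_+^\circ)\ge1-h/m$. Using $Lh/m=1/(2h)$ and $(L-1)h/m\ge1/(4h)$, we obtain
\[
1-\frac1{2h}\le\gamma\le1-\frac1{5h},
\qquad\text{and hence}\qquad
1-\frac1h\le\frac{x_-}{x_+}=\frac{\gamma k}{k+1}\le\frac k{k+1}.
\]
Let $S$ be a winning coalition.
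\begin{description}
\item[\textnormal{Case 1:}] $|S|\ge2m+1$. Then $x(S)\ge mx_-+(m+1)x_+$. This is at least the cost $mx_-+mx_++h(x_+-x_-)$ of a standard coalition.
\item[\textnormal{Case 2:}] $|S|\le2m$. If $S$ has $V\ge Q$ votes, then
\[
x(S)=(x_+-x_-)\,V-\big(kx_+-(k+1)x_-\big)\,|S|.
\]
Both brackets are non-negative, so the cost is smallest for $V=Q$ and $|S|=2m$.
\end{description}
Thus $v$ is an equilibrium payoff vector. The light players have total weight $\alpha=k/(3k+2)\in[1/4,1/3]$ and total payoff $\alpha\gamma/(\alpha\gamma+1-\alpha)$. Therefore
\[
\Vert v-w\Vert_1\ge2\alpha(1-\alpha)(1-\gamma)\ge\frac3{40h}.
\]
\hfill$\square$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:ocean}.}
(i) Let $v^O$ be any oceanic payoff vector, and write $\eps=\eps_O$ and $\xi=\sqrt{\eps\Lambda_O/p(O)}$. We derive the bound from \eqref{eq:scaled} and (I)--(III) alone. By the last sentence of Lemma~\ref{lem:compare}, this also proves that $v^O$ is unique. We may assume $\xi\le1/15$. Note that $\eps\le\xi^2$, and that $U=u^*(N)=1/R^*\ge1$.

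The argument for Prop.~\ref{prop:formula} does not carry over, because major proposers can have very different surpluses. We replace it by an entropy inequality.\footnote{Eraslan and McLennan \cite{EM} obtain uniqueness from a local computation of fixed point indices. Inequality~\eqref{eq:entropy} can be read as a global and quantitative counterpart.} The key is that, by \eqref{eq:scaled}, the $i$-th row and the $i$-th column of the matrix $G_{ij}=p_iA_{ij}u_j$ have the same sum $\pi_i=p_is_i$. Define
\[
r_j=\frac{u_j^*}{u_j},\qquad b_j=\frac{a_j^*}{a_j}=\frac{s_j^*}{s_jr_j},\qquad\tau_i=(1+\eps)\frac{s_i^*}{s_i}=(1+\eps)\,b_ir_i,
\]
and $\varphi(y)=y-1-\ln y$. Since $\ln y\le2(\sqrt y-1)$, we have $\varphi(y)\ge(\sqrt y-1)^2$. We claim that
\begin{equation}\label{eq:entropy}
\underbrace{\sum_j\pi_j\,\varphi(b_j)}_{X_1}+\underbrace{\sum_{i,j}G_{ij}\,\varphi(r_j/\tau_i)}_{X_2}\le3\eps.
\end{equation}
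Indeed, (I) bounds the linear terms:
\[
\sum_j\pi_j(b_j-1)=\sum_ip_i\big((A^*u)_i-s_i\big)\le\eps,
\qquad
\sum_jG_{ij}\Big(\frac{r_j}{\tau_i}-1\Big)=p_i\Big(\frac{(Au^*)_i}{\tau_i}-s_i\Big)\le0.
\]
Because row and column sums agree, the logarithmic terms add up to
\[
\sum_i\pi_i(\ln\tau_i-\ln b_i-\ln r_i)=\ln(1+\eps)\sum_i\pi_i\le\eps(1+\eps).
\]
This proves \eqref{eq:entropy}.

Next we pass from \eqref{eq:entropy} to absolute differences. By (III), $G_{ij}=p_iu_j$ for $i\in O$ and $j\in E$. So there is a player $o\in O$ with $\sum_{j\in E}u_j\varphi(r_j/\tau_o)\le X_2/p(O)$. By (II), $1-2\eps\le1/\tau_o\le1$. Put
\[
(y_j,y_j')=\begin{cases}\big(u_j^*,\ b_ju_j^*\big)=\big(u_j^*,\ s_j^*u_j/s_j\big)&\text{if }j\notin E,\\[2pt]
\big(u_j^*/\tau_o,\ u_j\big)&\text{if }j\in E,\end{cases}
\qquad e_j=|y_j-y_j'|.
\]
For $j\notin E$ we have $u_j^*\le\Lambda_OUp_j\le\Lambda_OU\pi_j/(1-3\eps)$. Hence
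\[
H=\sum_j\Big(\sqrt{y_j}-\sqrt{y_j'}\Big)^2\le\frac{\Lambda_OU}{1-3\eps}\,X_1+\frac{X_2}{p(O)}\le\frac{3\xi^2U}{1-3\eps}\le4\xi^2U.
\]
As $y(N)\le U$, the Cauchy--Schwarz inequality gives
\[
e(N)\le2\sqrt{UH}+H\le4\xi(1+\xi)U.
\]

Finally we compare $u$ with $u^*$. If $j\notin E$, then $u_j=(s_j/s_j^*)y_j'\ge(1-3\eps)y_j'$. If $j\in E$, then $u_j\ge(1-2\eps)u_j^*-e_j$. In both cases $u_j\ge(1-3\eps)u_j^*-e_j$, so
\[
d=\sum_j(u_j^*-u_j)^+\le3\eps U+e(N).
\]
For $j\notin E^*$ we have $u_j\le(1+\eps)(u_j^*+e_j)$. This follows from $\tau_o\ge1$ if $j\in E$, and from $u_j=s_jy_j'$ otherwise. For the players in $E^*$ we use that $\sum_jA^*_{oj}(u_j-u_j^*)\le0$ by (I) and (II). With (III) this gives
\[
\sum_{j\in E^*}(u_j-u_j^*)^+\le\sum_jA^*_{oj}(u_j-u_j^*)^+\le\sum_jA^*_{oj}(u_j^*-u_j)^+\le d.
\]
Altogether, since $\eps\le\xi^2$ and $\xi\le1/15$,
\[
\Vert u-u^*\Vert_1\le2d+\eps U+(1+\eps)e(N)\le7\eps U+(3+\eps)e(N)\le15\,\xi U.
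\]
Now \eqref{eq:normalize} yields $\Vert v-v^O\Vert_1\le30\xi$.

(ii) Treat each group as a single player and fix an oceanic payoff vector of this merged game. It exists because the Kakutani argument does not use the restriction on veto players. Split each group's payoff among its members in proportion to their weights, and give each member the group's coordinates and the group's purchase as a proposer. Members of a group then have the same price per unit of weight. Averaging a purchase within groups, with weights $w_j$, preserves its cost and its weight, so \eqref{eq:opt} still holds. Equation~\eqref{eq:pay} for a member is a multiple of that for his group. By uniqueness, the split vector is $v^O$.

So the oceanic payoffs of major players and groups do not depend on the division, and neither do $\Lambda_O$, $p(O)$ and $\eta$. Under either hypothesis $\eps_O$ is at most a constant times $\Delta$, and (i) applies.

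(iii) The point $(q,\dots,q)$ lies in the polytope $\{y\in[0,1]^M:\sum_{i\in M}w_iy_i=q\,w(M)\}$, whose vertices have at most one fractional coordinate. Write it as a lottery over vertices, and round the fractional coordinate at random without changing its mean. This gives a random set $T\subseteq M$ that contains each major player with probability $q$ and satisfies $|w(T)-q\,w(M)|\le\min\{q,1-q\}\,w(O)$. Extend the indicator vector of $T$ by $z_j=(q-w(T))/w(O)\in[0,1]$ for $j\in O$. The random vector $z\in K^O$ has $w\cdot z=q$ and mean $(q,\dots,q)$.

Following the use of balanced collections in \cite{Montero06}, put $z^i=\mathbb E[z_i\,z]/q\in\conv K_i^O$. At prices $x=\delta w$ each $z^i$ has the minimal cost $\delta q$, and $\sum_iw_iz^i=\mathbb E[z]=(q,\dots,q)$. So $w$ solves \eqref{eq:opt}--\eqref{eq:pay} with the sets $K_i^O$.\hfill$\square$

\bigskip

\noindent\textbf{Derivation of \eqref{eq:one}.}
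In the merged game it suffices to check \eqref{eq:pay} for player~1, because the ocean's equation then follows by adding up. A proposer either buys ocean weight $q$, or player~1 and ocean weight $q-w_1$.

If $p_1\le w_1/(1-q+w_1)$, take $v^O=w$. Both purchases cost $q$. Equation~\eqref{eq:pay} asks that player~1 be included with overall probability $1-p_1(1-q)/w_1$. This number lies in $[p_1,1]$, so the ocean can mix accordingly.

Otherwise the second term in \eqref{eq:one} lies between $w_1$ and 1; take it as $v_1^O$. Then the ocean strictly prefers to exclude player~1, and \eqref{eq:pay} reads
\[
v_1^O=p_1\Big(1-(q-w_1)\,\frac{1-v_1^O}{1-w_1}\Big),
\]
which this term solves.\hfill$\square$

\end{document}
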